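# The Price of Latent Dependence: Minimax Rates for a Two-Item Attribute in the DINA Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the DINA model, an attribute measured by only two items can be identified through its dependence on the other attributes. Gu (*Psychometrika*, 88:117–131, 2023) proved this *blessing of latent dependence* and observed that it holds for either sign of dependence. We determine its worst-case cost in subjects and find that the sign changes the answer.

We consider tests with $K$ attributes in which the first is measured by exactly two items, both single-attribute, and every other attribute has a single-attribute item. The item parameters and the first prevalence are bounded away from degeneracy. The first attribute's dependence on the others is at least $\delta$ in total variation, where $\delta$ is below an absolute constant. With $N$ subjects, the minimax squared error for its item parameters has order $\min\{1,K/(N\delta^2)\}$ under negative association and $\min\{1,K^2/(N\delta^2)\}$ under positive association.

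These rates hold for every such $\mathbf Q$-matrix when $N\le 2^{K/12}$, and for all $N$ when $\mathbf Q$ has bounded row and column sums. In the first regime, the lower bounds persist even if all other attributes are observed without error. One closed-form estimator attains both rates. The factor $K^2$ drops to $K$ for monotone higher-order models and, once $N$ is exponentially large in $K$, for all $\mathrm{MTP}_2$ distributions.

**Keywords:** Association; Blessing of dependence; Cognitive diagnostic model; DINA model; Minimax lower bound; Negative association.

## 1 Introduction

Cognitive diagnostic models describe item responses through a vector of binary latent attributes. In the DINA model (Junker and Sijtsma, 2001), a $\mathbf Q$-matrix lists the attributes that each item requires, and each item has a slipping and a guessing parameter. These parameters must be calibrated before the test can be used for diagnosis.

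Whether calibration is possible in principle has been studied in detail. Xu and Zhang (2016) and Gu and Xu (2019) showed that strict identifiability needs three items per attribute. Gu and Xu (2021) and Gu (2023) found designs in which two items suffice outside a null set. In the basic design of Gu (2023, Theorems 1 and 4, Remark 6), this null set consists exactly of the populations in which the two-item attribute is independent of the others. Gu (2023) also points out that positive and negative dependence both restore identifiability. Gu (2025) develops the phenomenon for a wider class of models.

These results suggest that a test designer can replace an item by latent dependence. To judge this exchange, one needs a guarantee that a population at distance $\delta$ from the null set can be calibrated from a stated number of subjects. We ask how strong such a guarantee can be. The difficulty is that dependence on $K-1$ other attributes can be spread over $2^{K-1}$ patterns, so a large $\delta$ need not be visible in a sample.

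We obtain three results for an attribute measured by two single-attribute items, under the nondegeneracy conditions of Section 2. First, for small fixed $\delta$ and small fixed target error, order $K$ subjects are necessary under negative association and order $K^2$ under positive association. Adding items on the other attributes cannot improve these bounds. Second, one closed-form estimator attains both bounds without knowing the sign or $\delta$. Third, the factor $K^2$ falls to $K$ for monotone higher-order models, and for $\mathrm{MTP}_2$ distributions in exponentially large samples. The main technical step is a stability theorem: sampling without replacement from a suitable urn stays negatively associated under a large family of oscillating perturbations of constant relative size.

The closest quantitative work that we know is Abraham, Gassiat and Naulet (2023). They derive minimax rates for two-state hidden Markov models near independence, with constants that may depend on the alphabet size. Our subject is the dependence on the dimension. Our estimator is a version of the two-test construction of Hui and Walter (1980), with a score in place of their population indicator. Bounding a covariance by the covariance with a sum is a device of Newman (1980), and Rubinfeld and Servedio (2009) use the coordinate sum to test uniformity of monotone distributions. Hiding a perturbation by random signs is standard; see Paninski (2008).

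Section 2 sets up the problem. Section 3 gives the lower and upper bounds. Section 4 describes the least favorable populations and treats stronger forms of positive dependence. Section 5 discusses the implications. All proofs are in the Supplementary Material.

## 2 Model Setup and Existing Identifiability Results

### 2.1 DINA Model

Let $K\ge2$. A subject has an attribute profile $\mathbf A\in\{0,1\}^K$ with distribution $\boldsymbol p$. Given $\mathbf A$, the responses $R_1,\dots,R_J\in\{0,1\}$ are independent, and

$$
\mathbb P(R_j=1\mid \mathbf A)=g_j+d_j\prod_{k=1}^K A_k^{q_{j,k}},\qquad d_j=1-s_j-g_j. \tag{1}
$$

Here $\mathbf Q=(q_{j,k})$ is a known binary matrix, and $s_j$ and $g_j$ are the slipping and guessing parameters. Throughout,

$$
\mathbf Q=\begin{pmatrix}1&\mathbf 0\\ 1&\mathbf 0\\ \mathbf 0&\mathbf Q^*\end{pmatrix},
\qquad\text{where the rows of }\mathbf Q^*\text{ include those of }\mathbf I_{K-1}. \tag{2}
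$$

The design is *$D$-sparse* if every row and column of $\mathbf Q^*$ has at most $D$ ones.

Write $\mathbf Z=(A_2,\dots,A_K)$, $\pi=\mathbb P(A_1=1)$, and $|\boldsymbol z|$ for the number of ones in $\boldsymbol z$. For each $k\ge2$, let $X_k$ be the response to one fixed item that requires only $A_k$. We estimate $\boldsymbol\vartheta=(s_1,g_1,s_2,g_2)$ from $N$ independent subjects.

### 2.2 Distance from the Null Set and Classes of Dependence

Define the total variation distance

$$
\Delta(\boldsymbol p)=\frac12\sum_{\boldsymbol z}\big|\mathbb P(\mathbf Z=\boldsymbol z\mid A_1=1)-\mathbb P(\mathbf Z=\boldsymbol z\mid A_1=0)\big|.
$$

When $\mathbf Q^*$ satisfies the strict identifiability conditions of Gu and Xu (2019), the null set found by Gu (2023) for design (2) is $\{\Delta=0\}$.

"Increasing" will mean coordinatewise nondecreasing. Besides the class $\mathcal P_{\rm all}$ of all distributions on $\{0,1\}^K$, we use four standard classes.

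- $\mathcal P_+$, *positive association* (Esary et al., 1967): $\operatorname{Cov}(F(\mathbf A),G(\mathbf A))\ge0$ for all increasing $F,G$.
- $\mathcal P_-$, *negative association* (Joag-Dev and Proschan, 1983): $\operatorname{Cov}(F(\mathbf A),G(\mathbf A))\le0$ for all increasing $F,G$ that depend on disjoint sets of attributes.
- $\mathcal P_{\rm TP}$, the $\mathrm{MTP}_2$ distributions: $p_{\boldsymbol\alpha\vee\boldsymbol\beta}\,p_{\boldsymbol\alpha\wedge\boldsymbol\beta}\ge p_{\boldsymbol\alpha}p_{\boldsymbol\beta}$ for all $\boldsymbol\alpha,\boldsymbol\beta$.
- $\mathcal P_{\rm HO}$, the *monotone higher-order* models: the attributes are independent given a real random variable $\theta$, and each $\mathbb P(A_k=1\mid\theta)$ is increasing. This includes the unidimensional model of de la Torre and Douglas (2004) with nonnegative slopes.

It is known that $\mathcal P_{\rm HO}\subseteq\mathcal P_{\rm TP}\subseteq\mathcal P_+$ (Holland and Rosenbaum, 1986; Fortuin et al., 1971).

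**Definition 1 (Minimax Risk).** *Fix $\eta\in(0,1/4]$. For $\delta>0$, let $\mathcal T(\mathcal P,\delta)$ consist of the parameters with $\boldsymbol p\in\mathcal P$, all $p_{\boldsymbol\alpha}>0$, and*

$$
\Delta(\boldsymbol p)\ge\delta,\qquad \eta\le\pi\le1-\eta,\qquad s_j,\,g_j,\,d_j\ge\eta\quad\text{for all }j.
$$

*The minimax risk is*

$$
\mathcal R_N(\mathcal P,\delta)=\inf_{\widehat{\boldsymbol\vartheta}}\ \sup_{\mathcal T(\mathcal P,\delta)}\mathbb E\|\widehat{\boldsymbol\vartheta}-\boldsymbol\vartheta\|^2 .
$$

We abbreviate

$$
\rho(x)=\min\Big\{1,\frac{x}{N\delta^2}\Big\}.
$$

The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\eta$, and also on $D$ when sparsity is assumed.

## 3 Minimax Rates: Lower Bounds and Upper Bounds

### 3.1 Lower Bounds

The first theorem applies however well the other attributes are measured.

**Theorem 1 (Every Design).** *Let $\mathbf Q$ have the form (2), and let $N\le2^{K/12}$.*

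*(a) If $\delta\le1/5$, then $\mathcal R_N(\mathcal P_+,\delta)\gtrsim\rho(K^2)$.*

*(b) If $\delta\le10^{-4}$, then $\mathcal R_N(\mathcal P_-,\delta)\gtrsim\rho(K)$.*

*(c) If $\delta\le1/5$, then $\mathcal R_N(\mathcal P_{\rm all},\delta)\gtrsim1$.*

*These bounds also hold for estimators that are given $\mathbf Z$ for every subject and the parameters of items $3,\dots,J$.*

Part (c) is an easy benchmark, showing that a polynomial guarantee needs some restriction on the dependence. For sparse designs, the limit on $N$ can be removed.

**Theorem 2 (Sparse Designs).** *Let $\mathbf Q$ be a $D$-sparse design of the form (2). For all $N\ge1$ and $\delta\le1/5$,*

$$
\mathcal R_N(\mathcal P_+,\delta)\gtrsim\rho(K^2),\qquad
\mathcal R_N(\mathcal P_-,\delta)\gtrsim\rho(K),\qquad
\mathcal R_N(\mathcal P_{\rm all},\delta)\gtrsim\rho(e^{cK}),
$$

*where $c>0$ depends only on $D$. Each bound holds at a single $\boldsymbol p$, which may be known to the estimator.*

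### 3.2 Upper Bounds

Let $h$ be a function of $R_3,\dots,R_J$, which we call an *instrument*. Put

$$
\mu_j=\mathbb ER_j,\quad \mu_{12}=\mathbb ER_1R_2,\quad \beta_j=\operatorname{Cov}(R_j,h),\quad \beta_{12}=\operatorname{Cov}(R_1R_2,h).
$$

Suppose $\operatorname{Cov}(A_1,h)\ne0$, and set $x_1=(\beta_{12}-\mu_1\beta_2-\mu_2\beta_1)/\beta_2$. Then

$$
d_1=\sqrt{x_1^2+4\frac{\beta_1}{\beta_2}(\mu_{12}-\mu_1\mu_2)},\qquad
g_1=\mu_1-\frac{d_1-x_1}{2},\qquad s_1=1-g_1-d_1. \tag{3}
$$

The formulas for item 2 are symmetric. Define $\widehat{\boldsymbol\vartheta}_h$ by substituting sample means and covariances in (3) and truncating each coordinate to $[0,1]$. An undefined coordinate is set to $1/2$. Our main instrument is the *rest score* $S=X_2+\dots+X_K$.

**Theorem 3 (Rest-Score Estimator).** *For every $\mathbf Q$ of the form (2) and all $N$ and $\delta$, the mean squared error of $\widehat{\boldsymbol\vartheta}_S$ is $\lesssim\rho(K)$ on $\mathcal T(\mathcal P_-,\delta)$ and $\lesssim\rho(K^2)$ on $\mathcal T(\mathcal P_+,\delta)$.*

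Theorems 1–3 give the main result.

**Corollary 1.** *Let $\mathbf Q$ have the form (2). Suppose either that $N\le2^{K/12}$ and $\delta\le10^{-4}$, or that $\mathbf Q$ is $D$-sparse and $\delta\le1/5$. Then*

$$
\mathcal R_N(\mathcal P_-,\delta)\asymp\min\Big\{1,\frac{K}{N\delta^2}\Big\},\qquad
\mathcal R_N(\mathcal P_+,\delta)\asymp\min\Big\{1,\frac{K^2}{N\delta^2}\Big\}.
$$

**Remark 1.** The sign here is that of the whole attribute vector. Under either sign, the covariance of $A_1$ with $S$ has magnitude at least of order $\delta$. Negative association keeps $\operatorname{Var}S$ at most of order $K$, whereas positive association allows order $K^2$. Theorem 1(a) shows that no estimator can remove this extra noise in the worst case.

**Remark 2.** A third item requiring only $A_1$ would be an instrument with risk $\lesssim1/N$, whatever the dependence (Lemma 2). In the setting of Corollary 1, replacing that item by latent dependence therefore costs a worst-case factor of $K/\delta^2$ or $K^2/\delta^2$ in subjects.

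## 4 Least Favorable Populations and Stronger Positive Dependence

For Theorem 1 we need associated populations in which most of the dependence of $A_1$ on $\mathbf Z$ oscillates with unknown signs. The oscillation keeps $\Delta$ bounded below but cannot be learned from the sample. Association forces a monotone trend to accompany it, and we make this trend as small as possible.

For positive association, let $\mathbf Z$ have $n\ge8$ coordinates. Write $\mathbf Z=(\mathbf B,\mathbf C)$, where the length $\ell$ of $\mathbf B$ is the largest odd integer at most $n/2$. Under a base law $\nu_0$, let $|\mathbf B|$ be uniform on $\{0,\dots,\ell\}$, let $\mathbf B$ be uniform given $|\mathbf B|$, and let $\mathbf C$ be uniform and independent of $\mathbf B$. From now on, $\varepsilon=2A_1-1$.

**Proposition 1.** *Let $\tau$ be any $\{\pm1\}$-valued function of $\mathbf C$, and let $A_1$ be a fair coin. Given $A_1$, generate $\mathbf Z$ from three components:*

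- *with probability $\frac13\big(1+\frac{\varepsilon}{\ell+1}\big)$, set $\mathbf Z=\mathbf 1$;*
- *with probability $\frac13\big(1-\frac{\varepsilon}{\ell+1}\big)$, set $\mathbf Z=\mathbf 0$;*
- *with probability $\frac13$, draw $\mathbf Z$ with density $1+\varepsilon\,\tau(\mathbf C)(-1)^{|\mathbf B|}$ relative to $\nu_0$.*

*Then $(A_1,\mathbf Z)$ is positively associated and $\Delta\ge1/4$.*

Thus a trend of size $1/K$ on two profiles is enough. Negative association is more delicate. In an exchangeable negatively associated vector, pairwise covariances are $O(1/K)$, which leaves little room for perturbation. Root and Kon (2023) show that the negatively associated laws on a fixed cube have nonempty interior. We need perturbations whose relative size does not shrink with $K$.

Let $\nu$ be the law of $K$ draws without replacement from an urn with $2K$ ones and $2K$ zeros. Fix the disjoint pairs $\{2,3\},\dots,\{2r,2r+1\}$, where $r=\lfloor(K-1)/2\rfloor$. Let $M(\boldsymbol\alpha)$ be the set of pairs on which the two entries of $\boldsymbol\alpha$ differ. Let $\boldsymbol\alpha^e$ be $\boldsymbol\alpha$ with the entries of pair $e$ exchanged.

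**Proposition 2 (Stability of Negative Association).** *Suppose $\psi:\{0,1\}^K\to\mathbb R$ satisfies:*

*(i) $|\psi|\le\nu/1300$;*

*(ii) $\psi(\boldsymbol\alpha)=0$ whenever $|M(\boldsymbol\alpha)|<K/8$;*

*(iii) $\psi(\boldsymbol\alpha^e)=-\psi(\boldsymbol\alpha)$ for all $e\in M(\boldsymbol\alpha)$.*

*Then $\nu+\psi$ is a negatively associated probability distribution.*

Stronger forms of positive dependence avoid the quadratic cost.

**Theorem 4.** *Let $\mathbf Q$ have the form (2).*

*(a) For all $N$ and $\delta$, the mean squared error of $\widehat{\boldsymbol\vartheta}_S$ on $\mathcal T(\mathcal P_{\rm HO},\delta)$ is $\lesssim\rho(K)$.*

*(b) There is $C_0=C_0(\eta)$ such that $\mathcal R_N(\mathcal P_{\rm TP},\delta)\lesssim\rho(K)$ for all $\delta$ and all $N\ge C_0^K$.*

*(c) If $\mathbf Q$ is $D$-sparse and $\delta\le1/5$, then $\mathcal R_N(\mathcal P_{\rm TP},\delta)\ge\mathcal R_N(\mathcal P_{\rm HO},\delta)\gtrsim\rho(K)$ for all $N$.*

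**Remark 3.** Part (b) uses the instrument

$$
h^*=\sum_{k=2}^K\big(X_k-\mathbb E[X_k\mid X_2,\dots,X_{k-1}]\big). \tag{4}
$$

The condition on $N$ serves only to estimate these conditional means. It can be dropped if the law of $(X_2,\dots,X_K)$ is known. The example for (c) uses attributes whose prevalence has order $1/K$. In the examples for Theorems 1 and 2, every attribute has prevalence $1/2$.

## 5 Discussion

For an attribute with two single-attribute items, our results show how far the blessing of latent dependence can be turned into a sample-size guarantee. Distance from the null set alone gives no polynomial guarantee. For small fixed $\delta$ and small fixed target error, negative association needs order $K$ subjects and positive association needs order $K^2$. Skills in one domain are usually expected to be positively related, and a monotone higher-order structure then brings the cost back to at most order $K$.

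These are worst-case statements, and we have not optimized the constants. A population in which $A_1$ is strongly correlated with one other attribute is much easier to calibrate. We have not treated designs in which the second item requires further attributes. For sparse designs and $N<C_0^K$, our bounds place the factor for $\mathrm{MTP}_2$ between $K$ and $K^2$, and its exact order remains open.

## Supplementary Material

We begin with the tools used in several proofs. A *layer* of a Boolean cube is the set of points with a given number of ones. We use three published facts.

- **(F1)** Both kinds of association are preserved by adjoining mutually independent variables that are independent of the original vector. They are also preserved by taking increasing functions of disjoint blocks (Esary et al., 1967; Joag-Dev and Proschan, 1983).
- **(F2)** The uniform law on a layer is negatively associated (Joag-Dev and Proschan, 1983).
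- **(F3)** If a decreasing subset of a cube occupies a fraction $P_j$ of layer $j$, then $P_{j+1}^{1/(j+1)}\le P_j^{1/j}$ for $j\ge1$ (Bollobás and Thomason, 1987).

To *smooth* an attribute is to replace it, independently and with a given probability, by a fair coin. The result is an increasing function of the attribute and an independent uniform variable. By (F1), smoothing preserves $\mathcal P_+$ and $\mathcal P_-$. It also preserves $\mathcal P_{\rm HO}$, directly from the definition.

In all lower bounds, $s_j=g_j=1/4$ for $j\ge3$. We give the estimator a finite-valued variable $W$ for each subject. This variable determines $R_3,\dots,R_J$, and $(R_1,R_2)$ is generated from $A_1$ independently of $W$.

**Lemma 1.** *Let $\mathcal P$ be $\mathcal P_+$, $\mathcal P_-$, $\mathcal P_{\rm HO}$ or $\mathcal P_{\rm all}$. Partition the range of $W$ into cells, and let $b,\sigma$ be functions of $W$. Suppose that for every $\{\pm1\}$-valued function $\tau$ that is constant on cells, there is a law of $(\mathbf A,W)$ such that:*

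*(i) the law of $W$ does not depend on $\tau$, and $\mathbb E[\varepsilon\mid W]=b+\tau\sigma$;*

*(ii) the law of $\mathbf A$, which may have zeros, lies in $\mathcal P$ and has $\pi=1/2$ and $\Delta\ge\Delta_0$;*

*(iii) $\mathbb P(W\in E,\ \sigma\ne0)\le1/(4N^2)$ for every cell $E$.*

*Then, for $\delta\le4\Delta_0/5$,*

$$
\mathcal R_N(\mathcal P,\delta)\ge\frac1{500}\,\rho\Big(\frac{\Delta_0^2}{\mathbb Eb^2}\Big),
$$

*where $\rho(\infty)=1$. If $W$ determines $\mathbf Z$, the bound holds with $\mathbf Z$ observed. If $\sigma=0$, it holds at a single $\boldsymbol p$.*

*Proof.* Put $\lambda=5\delta/(4\Delta_0)$ and smooth $A_1$ with probability $1-\lambda$. This multiplies $b$ and $\sigma$ by $\lambda$. When $\pi=1/2$ we have $\Delta=\mathbb E|\mathbb E[\varepsilon\mid\mathbf Z]|$, so now $\Delta\ge5\delta/4$.

Let $\omega=\lambda^2\mathbb Eb^2$ and $t=\frac18\min\{1,(N\omega)^{-1/2}\}$. For $j=1,2$, set $s_j=g_j=\frac12-a_j$, and compare the hypotheses

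$$
(a_1,a_2)=(\tfrac18+t,\ \tfrac18)\qquad\text{and}\qquad(a_1,a_2)=(\tfrac18,\ \tfrac18+t).
$$

Both are admissible, and their values of $\boldsymbol\vartheta$ have squared distance $4t^2$.

First consider a reference model in which $\mathbb E[\varepsilon\mid W]=\lambda b$. With $y_j=2R_j-1$,

$$
\mathbb P(y_1,y_2\mid W)=\tfrac14\big\{1+4a_1a_2y_1y_2+2\lambda b\,(a_1y_1+a_2y_2)\big\}\ge\tfrac1{16}.
$$

The hypotheses differ by $\pm\lambda bt$ on the two outcomes with $y_1\ne y_2$, and agree on the others. Their $\chi^2$ divergence per subject is thus at most $32t^2\omega$. For $N$ subjects the Kullback–Leibler divergence is at most $1/2$, so the total variation distance is at most $1/2$ by Pinsker's inequality.

Now draw $\tau$ uniformly, once for the whole sample. By (iii), the probability that two subjects with $\sigma\ne0$ share a cell is at most $1/8$. Conditional on values of $W$ with no such coincidence, averaging over $\tau$ gives exactly the reference model. The two mixtures are therefore at distance at most $\frac12+\frac18+\frac18=\frac34$.

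Finally, smooth every attribute with a sufficiently small positive probability. This makes all $p_{\boldsymbol\alpha}$ positive. By continuity, $\Delta\ge\delta$ still holds, and the two mixture laws of the data are at distance at most $4/5$. The data here are the responses, together with $\mathbf Z$ if $W$ determines it. For any estimate, the two squared losses sum to at least $2t^2$. The average risk is therefore at least $t^2/5$, which gives the bound. $\square$

**Lemma 2.** *Let $h$ be conditionally independent of $(R_1,R_2)$ given $A_1$, and suppose $\kappa=\operatorname{Cov}(A_1,h)\ne0$. Under the bounds involving $\eta$ in Definition 1,*

$$
\mathbb E\|\widehat{\boldsymbol\vartheta}_h-\boldsymbol\vartheta\|^2\lesssim\min\Big\{1,\frac{\operatorname{Var}h}{N\kappa^2}\Big\}.
$$

*Proof.* Conditional independence gives

$$
\mu_j=g_j+\pi d_j,\qquad \mu_{12}-\mu_1\mu_2=\pi(1-\pi)d_1d_2,
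$$

$$
\beta_j=d_j\kappa,\qquad \beta_{12}=(g_1d_2+g_2d_1+d_1d_2)\kappa .
$$

Hence $x_1=d_1(1-2\pi)$, and (3) follows.

The formulas are unchanged when all $\beta$'s are divided by $\kappa$. The vector $(\boldsymbol\mu,\boldsymbol\beta/\kappa)$ ranges over a compact set that depends only on $\eta$, and (3) is smooth on a neighborhood of this set. Since the estimator is bounded, for every sample

$$
\|\widehat{\boldsymbol\vartheta}_h-\boldsymbol\vartheta\|^2\lesssim\|\widehat{\boldsymbol\mu}-\boldsymbol\mu\|^2+\kappa^{-2}\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|^2 .
$$

Put $\tilde h=h-\mathbb Eh$. The sample covariance of $h$ with a variable $Y\in[0,1]$ is $\overline{Y\tilde h}-\overline Y\,\overline{\tilde h}$, which has mean squared error at most $4\operatorname{Var}(h)/N$. The sample means contribute $O(1/N)$, and this is absorbed because $\kappa^2\le\operatorname{Var}(h)/4$. $\square$

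Write $v=\pi(1-\pi)$, so that $v\ge\eta/2$ in Definition 1. Direct summation gives

$$
\mathbb E\big|\mathbb E[A_1\mid\mathbf Z]-\pi\big|=2v\Delta. \tag{S.1}
$$

**Lemma 3.** *On $\mathcal P_+$, $\operatorname{Cov}(A_1,|\mathbf Z|)\ge v\Delta$. On $\mathcal P_-$, $\operatorname{Cov}(A_1,|\mathbf Z|)\le-v\Delta$.*

*Proof.* By the definition of $\Delta$, some set $E$ has $\operatorname{Cov}(A_1,1_E(\mathbf Z))=v\Delta$. Both $|\boldsymbol z|-1_E(\boldsymbol z)$ and $|\boldsymbol z|+1_E(\boldsymbol z)$ are increasing. Apply positive association to the first and negative association to the second. $\square$

### S.1 Proof of Proposition 1

Let $P_+$ and $P_-$ be the laws of $\mathbf Z$ given $\varepsilon=1$ and $\varepsilon=-1$. They are probability laws because $\ell$ is odd, so that $(-1)^{|\mathbf B|}$ has mean zero under $\nu_0$. Every increasing function is a constant plus a nonnegative combination of indicators of increasing sets, so it suffices to consider such sets.

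Let $F,G$ be nonempty proper increasing sets. Both contain $\mathbf 1$ and exclude $\mathbf 0$. Under either law $P$,

$$
P(F\cap G)P(F^c\cap G^c)\ge\frac19\Big(1-\frac1{(\ell+1)^2}\Big)\ge\frac1{12},
\qquad P(F\setminus G)P(G\setminus F)\le\frac1{36}.
$$

The covariance of $1_F$ and $1_G$ is the first product minus the second. Hence $P_+$ and $P_-$ are positively associated.

Next,

$$
P_+(G)-P_-(G)=\frac23\Big\{\frac1{\ell+1}+\mathbb E_{\nu_0}\big[\tau(\mathbf C)(-1)^{|\mathbf B|}1_G\big]\Big\}.
$$

For fixed $\mathbf C$, the numbers $G_t=\nu_0(G\mid|\mathbf B|=t,\mathbf C)$ increase with $t$ and lie in $[0,1]$. Pairing consecutive terms gives $|\sum_{t=0}^\ell(-1)^tG_t|\le1$. The expectation above is therefore at least $-1/(\ell+1)$, and $P_+$ stochastically dominates $P_-$.

Now take two increasing functions of $(A_1,\mathbf Z)$. Their conditional covariance given $A_1$ is nonnegative, and their conditional means are increasing in $A_1$. The law of total covariance proves positive association.

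Finally, $|\mathbb E[\varepsilon\mid\mathbf Z]|=1$ outside $\{\mathbf 0,\mathbf 1\}$. Since $\mathbf C$ has at least four coordinates, $\Delta\ge\frac13(1-2\cdot2^{-4})\ge\frac14$. $\square$

### S.2 Proof of Proposition 2

The law $\nu$ is exchangeable. Under $\nu$, the conditional probability that a coordinate equals one, given any other coordinates, lies in $[1/3,2/3]$.

It suffices to treat increasing $\{0,1\}$-valued functions $F$ of $\mathbf A_I$ and $G$ of $\mathbf A_{I^c}$, where $1\le m=|I|<K$. Let $\partial_iF\in\{0,1\}$ be the change in $F$ when coordinate $i$ is switched from zero to one. Put $D_F=\sum_{i\in I}\partial_iF$, and define $D_G$ likewise. Unmarked expectations are under $\nu$.

**Step 1: a quantitative form of negative association.** We prove

$$
\mathbb E\big[D_F\,|G-\mathbb EG|\big]\le-102\,K\operatorname{Cov}_\nu(F,G). \tag{S.2}
$$

Let $T=|\mathbf A_I|$ and $P_t=\nu(T=t)$. Let $F_t$, $G_t$ and $w_t$ be the conditional means of $F$, $G$ and $|G-\mathbb EG|$ given $T=t$. Given $T$, the vector $\mathbf A_I$ is uniform on its layer and independent of $\mathbf A_{I^c}$. Therefore

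$$
-\operatorname{Cov}_\nu(F,G)=\sum_{t=1}^m(F_t-F_{t-1})\kappa_t,\qquad \kappa_t=-\operatorname{Cov}(1\{T\ge t\},G_T). \tag{S.3}
$$

Deleting a random one from a uniform point of layer $t$ gives a uniform point of layer $t-1$. Thus

$$
\mathbb E\Big[\sum_{i\in I}A_i\,\partial_iF\ \Big|\ T=t\Big]=t(F_t-F_{t-1})\ge0.
$$

The function $\partial_iF\,|G-\mathbb EG|$ does not depend on coordinate $i$, and that coordinate equals one with conditional probability at least $1/3$. Hence

$$
\mathbb E\big[D_F|G-\mathbb EG|\big]\le3\sum_{t=1}^m(F_t-F_{t-1})\,tP_t\,w_t. \tag{S.4}
$$

With $v_t=G_t(1-G_t)$, the triangle inequality gives $w_t\le2v_t+|G_t-\mathbb EG|$. We bound the two terms separately.

Given $T=t$, drawing all the remaining balls gives a uniform point of layer $j=2K-t$ in $\{0,1\}^{4K-m}$. Applying (F3) to $\{G=0\}$ yields

$$
1-G_{t-1}\le(1-G_t)^{1+1/j}\le(1-G_t)(1-G_t/j).
$$

So $G_{t-1}-G_t\ge v_t/(2K)$, and in particular $G_t$ is nonincreasing in $t$. It follows that

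$$
|G_x-G_t|\ge\frac{v_t\,|x-t|}{4K},\qquad 0\le x\le m. \tag{S.5}
$$

Indeed, this is immediate if $|G_x-G_t|\ge v_t/2$. Otherwise $v_y\ge v_t/2$ for every $y$ between $x$ and $t$, because $a\mapsto a(1-a)$ is 1-Lipschitz on $[0,1]$. Summing the increments then proves (S.5).

By (S.5),

$$
\kappa_t=\sum_{x<t\le y}P_xP_y(G_x-G_y)\ge\frac{v_t}{4K}\sum_{x<t\le y}P_xP_y(y-x)=\frac{v_t}{4K}\operatorname{Cov}(1\{T\ge t\},T).
$$

Put $\Phi_t=t(2K-m+t)P_t$, with $\Phi_{m+1}=0$. The hypergeometric probabilities satisfy $\Phi_{t+1}=(2K-t)(m-t)P_t$, and so $\Phi_t-\Phi_{t+1}=4K(t-m/2)P_t$. Summing gives

$$
\operatorname{Cov}(1\{T\ge t\},T)=\frac{\Phi_t}{4K}\ge\frac{tP_t}4 .
$$

We conclude that

$$
tP_t\,v_t\le16K\kappa_t. \tag{S.6}
$$

For the second term, use

$$
\kappa_t=\mathbb E[(\mathbb EG-G_T)1\{T\ge t\}]=\mathbb E[(G_T-\mathbb EG)1\{T<t\}].
$$

If $G_t\le\mathbb EG$, the first expression is at least $P_t|G_t-\mathbb EG|$. Otherwise the second is at least $P_{t-1}|G_t-\mathbb EG|$. Adjacent points of $\{0,1\}^I$ have probability ratio at most two, so $tP_t\le2(m-t+1)P_{t-1}$. In both cases,

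$$
tP_t\,|G_t-\mathbb EG|\le2K\kappa_t. \tag{S.7}
$$

Equations (S.6) and (S.7) give $tP_tw_t\le34K\kappa_t$. With (S.3) and (S.4), this proves (S.2). The same inequality holds with $F$ and $G$ exchanged.

**Step 2: cancellation in the perturbation.** The map $(\boldsymbol\alpha,e)\mapsto(\boldsymbol\alpha^e,e)$ is an involution that preserves $M(\boldsymbol\alpha)$. By (iii), every function $H$ satisfies

$$
\sum_{\boldsymbol\alpha}\psi(\boldsymbol\alpha)H(\boldsymbol\alpha)
=\frac12\sum_{\boldsymbol\alpha:\,\psi(\boldsymbol\alpha)\ne0}\frac{\psi(\boldsymbol\alpha)}{|M(\boldsymbol\alpha)|}\sum_{e\in M(\boldsymbol\alpha)}\{H(\boldsymbol\alpha)-H(\boldsymbol\alpha^e)\}.
$$

Taking $H=1$ and using (i) shows that $\boldsymbol p=\nu+\psi$ is a probability law. By (i) and (ii),

$$
\Big|\sum\psi H\Big|\le\frac4{1300K}\sum_e\mathbb E|H(\mathbf A)-H(\mathbf A^e)|. \tag{S.8}
$$

Take $H=\tilde F\tilde G$, where $\tilde F=F-\mathbb E_\nu F$ and $\tilde G=G-\mathbb E_{\boldsymbol p}G$. With these centerings,

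$$
\operatorname{Cov}_{\boldsymbol p}(F,G)=\operatorname{Cov}_\nu(F,G)+\sum\psi H .
$$

By the triangle inequality and exchangeability,

$$
\mathbb E|H(\mathbf A)-H(\mathbf A^e)|\le\mathbb E\big[|F(\mathbf A)-F(\mathbf A^e)|\,|\tilde G(\mathbf A)|\big]+\mathbb E\big[|G(\mathbf A)-G(\mathbf A^e)|\,|\tilde F(\mathbf A)|\big].
$$

The first term is at most $\sum_{i\in e\cap I}\mathbb E[\partial_iF\,|\tilde G|]$. This is immediate when $|e\cap I|\le1$. When $e=\{i,i'\}\subseteq I$, it follows from

$$
|F(\boldsymbol\alpha)-F(\boldsymbol\alpha^e)|\le\partial_iF(\boldsymbol\alpha)+\partial_{i'}F(\boldsymbol\alpha^e)
$$

and the invariance of $\nu$ and $\tilde G$ under the exchange. The second term is bounded in the same way.

Since $G$ is binary and $\boldsymbol p\le2\nu$, we have $|\tilde G|\le2|G-\mathbb E_\nu G|$ pointwise. The pairs are disjoint, so (S.8) and (S.2) give

$$
\Big|\sum\psi H\Big|\le\frac{4}{1300K}\Big(\mathbb E[D_F|\tilde G|]+\mathbb E[D_G|\tilde F|]\Big)\le-\frac{4\cdot3\cdot102}{1300}\operatorname{Cov}_\nu(F,G).
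$$

As $4\cdot3\cdot102=1224<1300$, we obtain $\operatorname{Cov}_{\boldsymbol p}(F,G)\le0$. $\square$

### S.3 Proof of Theorem 1

We may assume that $K$ exceeds any fixed constant. For bounded $K$, take $\mathbf Z$ uniform and $A_1=A_2$ or $A_1=1-A_2$. These laws lie in $\mathcal P_{\rm HO}$ and $\mathcal P_-$, respectively. Lemma 1 with $\sigma=0$ gives risk $\gtrsim\rho(1)$, which suffices. The same reduction applies to Theorems 2 and 4(c).

Throughout this proof, $W$ contains $\mathbf Z$ and $R_3,\dots,R_J$.

**(a)** Use Proposition 1 with $n=K-1$, and include the component label in $W$. On the two extreme components, $b=\pm1/(\ell+1)$ and $\sigma=0$. On the third, $b=0$ and $\sigma=(-1)^{|\mathbf B|}$. The cells are the values of $\mathbf C$.

The probability in Lemma 1(iii) is at most $2^{-(K-1)/2}$, which is below $1/(4N^2)$ for large $K$. Since $\Delta_0=1/4$ and $\mathbb Eb^2\lesssim K^{-2}$, Lemma 1 proves (a).

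**(b)** Let $\nu_Z$ be the law of $\mathbf Z$ under $\nu$. Then

$$
b(\boldsymbol z):=\mathbb E_\nu[\varepsilon\mid\mathbf Z=\boldsymbol z]=\frac{K-1-2|\boldsymbol z|}{3K+1}.
$$

We have $|b|\le1/3$. The draws are negatively correlated, so $\mathbb Eb^2\le1/(9K)$.

The set $M$ depends only on $\boldsymbol z$. Define

$$
\sigma=\frac1{2000}\,1\{|M|\ge K/8\}\prod_{\{2i,2i+1\}\in M}(A_{2i}-A_{2i+1}).
$$

A cell specifies the sum within each pair, and the last coordinate of $\mathbf Z$ if it is unpaired. Let

$$
p_\tau(\alpha_1,\boldsymbol z)=\tfrac12\,\nu_Z(\boldsymbol z)\big\{1+(2\alpha_1-1)(b+\tau\sigma)(\boldsymbol z)\big\}.
$$

The perturbation $\psi=\boldsymbol p_\tau-\nu$ satisfies $|\psi|\le\frac32\cdot\frac1{2000}\nu\le\nu/1300$. Exchanging a pair in $M$ preserves $\nu_Z$ and the cell, and reverses $\sigma$. Proposition 2 therefore gives $\boldsymbol p_\tau\in\mathcal P_-$.

On each cell, $b$ is constant and $\sigma$ has mean zero. Hence $\pi=1/2$ and

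$$
\Delta=\mathbb E|b+\tau\sigma|\ge\mathbb E[(b+\tau\sigma)\,\tau\operatorname{sign}\sigma]=\nu(\sigma\ne0)/2000 .
$$

Each pair belongs to $M$ with probability at least $1/2$, and $|M|\le r$. Thus $\nu(|M|\ge r/3)\ge1/4$. For $K\ge8$ we have $r/3\ge K/8$, so we can take $\Delta_0=1/8000$.

Given the earlier draws, each of the four values of a pair has probability at least $1/9$. Each value of its sum therefore has probability at most $7/9$, and each cell has probability at most $(7/9)^r$. Since $\frac12\log_2(9/7)>1/6$ and $N^2\le2^{K/6}$, condition (iii) holds for large $K$. Lemma 1 proves (b).

**(c)** Take $\mathbf Z$ uniform, $b=0$ and $\sigma=2A_2-1$. Let the cells be the values of $(A_3,\dots,A_K)$. Lemma 1 applies with $\Delta_0=1$. $\square$

### S.4 Proof of Theorem 2

Each attribute in $\mathbf Z$ shares an item with at most $D(D-1)$ others. We can therefore choose an odd number $n\asymp K$ of *active* attributes, no two of which share an item. Let the remaining attributes in $\mathbf Z$ be independent fair coins, independent of $A_1$ and the active attributes. This affects neither $\Delta$ nor membership in the classes.

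For $j\ge3$, the choice $s_j=g_j=1/4$ means that the item reports a fair coin with probability $1/2$ and its ideal response otherwise. Call an active attribute *hidden* if all its items report coins. These events are independent of each other and of $\mathbf A$, and each has probability at least $2^{-D}$.

Let $W$ contain $R_3,\dots,R_J$, the set of items reporting coins, and all attributes in $\mathbf Z$ that are not hidden. We apply Lemma 1 with $\sigma=0$ and $b=\mathbb E[\varepsilon\mid W]$.

*Positive association.* Apply Proposition 1 to the active attributes with $\tau(\mathbf C)=(-1)^{|\mathbf C|}$, and add the component label to $W$. On the third component, $b=0$ as soon as one coordinate of $\mathbf C$ is hidden. Hence

$$
\mathbb Eb^2\le(\ell+1)^{-2}+(1-2^{-D})^{n/2}\lesssim K^{-2}.
$$

*Negative association.* Let $A_1$ and the active attributes be uniform on the middle layer of $\{0,1\}^{n+1}$. This law lies in $\mathcal P_-$ by (F2), and $\Delta=1$.

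Suppose $L$ attributes are hidden. Given $W$, these attributes and $A_1$ are exchangeable with a known sum. Thus $b$ is the average of their $L+1$ signs. Given only the hidden set, these signs have mean zero and are negatively correlated. Since $L$ dominates a $\mathrm{Binomial}(n,2^{-D})$ variable,

$$
\mathbb Eb^2\le\mathbb E\frac1{L+1}\le\frac{2^D}{n+1}.
$$

*No restriction.* Let the active attributes be uniform and let $A_1$ be their parity. Then $\Delta=1$ and $\mathbb Eb^2\le(1-2^{-D})^n$.

Lemma 1 gives all three bounds. $\square$

### S.5 Proof of Theorem 3

Let $d_{(k)}\ge\eta$ be the value of $d_j$ for the item with response $X_k$. Then

$$
\kappa=\operatorname{Cov}(A_1,S)=\sum_{k\ge2}d_{(k)}\operatorname{Cov}(A_1,A_k).
$$

On either class, all summands have the same sign. Lemma 3 therefore gives

$$
|\kappa|\ge\eta v\Delta. \tag{S.9}
$$

We always have $\operatorname{Var}S\le K^2/4$. On $\mathcal P_-$, we have $\operatorname{Cov}(X_k,X_l)=d_{(k)}d_{(l)}\operatorname{Cov}(A_k,A_l)\le0$ for $k\ne l$, so $\operatorname{Var}S\le K/4$. Lemma 2 completes the proof. $\square$

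### S.6 Proof of Theorem 4

**(a)** Let $f(\theta)=\mathbb E[A_1\mid\theta]$, $B(\theta)=\mathbb E[S\mid\theta]$ and $a=\mathbb E|B-\mathbb EB|$. Both functions are increasing, so their upper level sets are nested.

For nested events $E\subseteq E'$ with probabilities $x\le y$,

$$
\operatorname{Cov}(1_E,1_{E'})=x(1-y)\ge\tfrac14\,\mathbb E|1_E-x|\ \mathbb E|1_{E'}-y|.
$$

Integrating over the level sets and using the triangle inequality gives

$$
\kappa=\operatorname{Cov}(f,B)\ge\tfrac a4\,\mathbb E|f-\pi|\ge\tfrac12\,av\Delta.
$$

The last step uses $\mathbb E[A_1\mid\mathbf Z]=\mathbb E[f\mid\mathbf Z]$, Jensen's inequality and (S.1).

The $X_k$ are independent given $\theta$, and $0\le B\le K$. Thus $\operatorname{Var}S\le K/4+Ka$. Combining the two lower bounds on $\kappa$, from (S.9) and the last display, gives

$$
\frac{\operatorname{Var}S}{\kappa^2}\le\frac{K}{4\eta^2v^2\Delta^2}+\frac{2K}{\eta v^2\Delta^2}.
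$$

Lemma 2 proves (a).

**(b)** Write $\mathbf X=(X_2,\dots,X_K)$, and let $\mathbf X_{<k}$ and $\mathbf X_{\le k}$ be its initial segments. The summands in (4) are martingale differences, so $\operatorname{Var}h^*\le K/4$. Also,

$$
\kappa^*:=\operatorname{Cov}(A_1,h^*)=\sum_kd_{(k)}\gamma_k,\qquad \gamma_k=\mathbb E\operatorname{Cov}(A_1,A_k\mid\mathbf X_{<k}).
$$

Conditioning on coordinates of $\mathbf X$ multiplies $\boldsymbol p$ by positive functions of single attributes. Every such conditional law is $\mathrm{MTP}_2$, and hence positively associated. In particular $\gamma_k\ge0$, and for all $i$ and $l$,

$$
\operatorname{Cov}(A_i,X_l\mid\mathbf X_{<l})=d_{(l)}\operatorname{Cov}(A_i,A_l\mid\mathbf X_{<l})\ge0 .
$$

So each $\mathbb E[A_i\mid\mathbf X_{\le l}]$ is increasing in $X_l$. By the law of total covariance, revealing $X_l$ cannot increase the expected conditional covariance of $A_1$ and $A_k$. Therefore $\gamma_k\ge\mathbb E\operatorname{Cov}(A_1,A_k\mid\mathbf X)$.

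Apply Lemma 3 and (S.1) conditionally on $\mathbf X$. Since $\mathbb E[A_1\mid\mathbf Z,\mathbf X]=\mathbb E[A_1\mid\mathbf Z]$,

$$
\mathbb E\big|\mathbb E[A_1\mid\mathbf Z]-\mathbb E[A_1\mid\mathbf X]\big|\le2\,\mathbb E\operatorname{Cov}(A_1,|\mathbf Z|\mid\mathbf X)\le2\sum_k\gamma_k\le\frac{2\kappa^*}{\eta}.
$$

Because $X_k$ is binary,

$$
\mathbb E\big|\mathbb E[A_1\mid\mathbf X_{\le k}]-\mathbb E[A_1\mid\mathbf X_{<k}]\big|=2\,\mathbb E\big|\operatorname{Cov}(A_1,X_k\mid\mathbf X_{<k})\big|=2d_{(k)}\gamma_k .
$$

Summing over $k$ gives $\mathbb E|\mathbb E[A_1\mid\mathbf X]-\pi|\le2\kappa^*$. The triangle inequality and (S.1) now yield $2v\Delta\le4\kappa^*/\eta$, that is,

$$
\kappa^*\ge\eta v\Delta/2 .
$$

If the law of $\mathbf X$ is known, Lemma 2 finishes the proof.

Otherwise, estimate the conditional means in (4) by empirical frequencies from the first $\lfloor N/2\rfloor$ subjects, and call the resulting instrument $\hat h$. The initial segments of $\mathbf X$ have at most $2^K$ possible values in total, each of probability at least $\eta^{K-1}$. Suppose all these probabilities are estimated within $\zeta=\eta^K/(16K)$. Then each conditional mean is estimated within $\eta/(8K)$, and $\|\hat h-h^*\|_\infty\le\eta/8$.

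By Hoeffding's inequality, this event fails with probability at most $2^{K+1}\exp(-2\lfloor N/2\rfloor\zeta^2)$. For a suitable $C_0(\eta)$, this is at most $1/N$ whenever $N\ge C_0^K$.

The two conditional laws of $\mathbf X$ given $A_1$ are at total variation distance at most $\Delta$. On the good event, therefore, $|\operatorname{Cov}(A_1,\hat h-h^*)|\le\eta v\Delta/4$. It follows that $\operatorname{Cov}(A_1,\hat h)\ge\eta v\Delta/4$ and $\operatorname{Var}\hat h\le K$. Apply Lemma 2 to the remaining subjects, conditionally on the first half. The bad event adds at most $4/N$ to the risk, which proves (b).

**(c)** Choose $n\asymp K$ active attributes as in Section S.4, with the others independent fair coins. Let $A_1$ be a fair coin. The active attributes are all zero if $A_1=0$, and are independent $\mathrm{Bernoulli}(1/n)$ variables if $A_1=1$. This law lies in $\mathcal P_{\rm HO}$ with $\theta=A_1$, and $\Delta=1-(1-1/n)^n\ge1/2$.

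Let $W$ consist of the inactive attributes and $R_3,\dots,R_J$. Condition on the inactive attributes. The responses to the items of active attribute $i$ then have a law $P_{i,0}$ or $P_{i,1}$, according to its value, and $P_{i,1}/P_{i,0}\le3^D$.

Given $A_1$, these blocks of responses are independent. Block $i$ has law $P_{i,0}$ if $A_1=0$, and law $P_{i,0}+(P_{i,1}-P_{i,0})/n$ if $A_1=1$. The conditional laws $P_1,P_0$ of $W$ given $A_1$ therefore satisfy

$$
\chi^2(P_1\|P_0)\le(1+3^D/n^2)^n-1\lesssim1/K .
$$

For $b=\mathbb E[\varepsilon\mid W]$, this gives

$$
\mathbb Eb^2=\sum_w\frac{(P_1(w)-P_0(w))^2}{2(P_1(w)+P_0(w))}\le\tfrac12\chi^2(P_1\|P_0)\lesssim1/K .
$$

Lemma 1 with $\sigma=0$, together with $\mathcal P_{\rm HO}\subseteq\mathcal P_{\rm TP}$, proves (c). $\square$
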